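# SHORT PROOFS OF CONVERGENCE RATE ESTIMATES FOR DESCENT SCHEMES WITH QUADRATIC SUBPROBLEMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A functional $f$ with Lipschitz continuous derivative is minimized over a bounded convex subset $\Omega$ of a Banach space. Directions come from quadratic subproblems with nonnegative, uniformly bounded operators $M_n$, and step lengths come from Goldstein's rule. Hughes proved that limit points of this scheme are extremals, and that $r_n=f(x_n)-\inf_\Omega f=O(n^{-1/3})$ for convex $f$. He improved the estimate to $O(n^{-1})$ when the $M_n$ are uniformly well conditioned or are dominated by $f''$. A short, self-contained proof of these results is given under the same hypotheses.

The same argument yields his hierarchy of faster rates for convex functionals satisfying growth conditions, in one case with a better exponent. A planar example shows that the exponent $1/3$ cannot be increased.

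## 1. Introduction

Suppose that $\Omega$ is a nonempty closed convex set in a real Banach space $X$, and that $f$ is a Fréchet differentiable functional. The problem

$$\min_{x\in\Omega} f(x) \tag{P}$$

is often treated by iterations of the form

$$x_{n+1}=x_n+\omega_n(\hat x_n-x_n),\qquad x_0\in\Omega, \tag{1.1a}$$

$$\hat x_n\in\arg\min_{y\in\Omega}\Big\{\langle f'(x_n),y-x_n\rangle+\tfrac12\langle M_n(y-x_n),y-x_n\rangle\Big\}, \tag{1.1b}$$

where the linear operators $M_n:X\to X^*$ satisfy

$$\langle M_nu,u\rangle\ge0,\qquad \|M_n\|\le K,\qquad \forall u\in X,\ \forall n\ge0. \tag{1.2}$$

With $\omega_n$ chosen by Goldstein's rule [1], this is the general scheme (GS) of Hughes [2]. It contains:

A. The conditional gradient method [3], with $M_n=0$.

B. Relaxed gradient projection in Hilbert space, with $M_n=\alpha_n^{-1}I$ and $\alpha_n\ge\alpha>0$.

C. The relaxed Newton method, with $M_n=f''(x_n)$, when $f$ is convex and $f''$ is bounded.

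The main result of [2] consists of its Theorems 2.1 and 3.1. Let $\Omega$ be bounded and $f'$ Lipschitz continuous. Then each limit point $\xi$ of the (GS) is an *extremal*, i.e., $\langle f'(\xi),z-\xi\rangle\ge0$ for all $z\in\Omega$. For convex $f$, the errors $r_n=f(x_n)-\inf_\Omega f$ are $O(n^{-1/3})$. They are $O(n^{-1})$ if, in addition, either

$$a\mu_n\|u\|^2\le\langle M_nu,u\rangle\le\mu_n\|u\|^2,\qquad\forall u\in X,\ \forall n\ge0, \tag{1.3}$$

for some $\mu_n\ge0$ and a fixed $a>0$, or $f$ is twice differentiable and

$$\langle M_nu,u\rangle\le\langle f''(z)u,u\rangle,\qquad\forall u\in X,\ \forall z\in\Omega,\ \forall n\ge0. \tag{1.4}$$

The purpose of this paper is to give a simpler proof of this result.

Levitin and Poljak [4] and Demyanov and Rubinov [5] obtained the rate $O(n^{-1})$ for methods A and B. Dunn [6], [7] related faster rates to growth conditions at a minimizer, and Allwright [8] introduced (1.4). More recently, Blank and Rupprecht [9] proved convergence in Banach spaces for positive definite forms. Bonettini, Loris, Porta and Prato [10] and Lee and Wright [11] established $O(n^{-1})$ estimates for convex composite problems in finite dimensions, using strongly convex subproblems. Malitsky and Ochs [12] admit degenerate convex models on compact sets in finite dimensions and prove that limit points are stationary, but their rate bound involves the unknown step lengths. The proof in [2] appears to be the only earlier one that covers the whole of the result above.

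That proof bounds the progress of each step from below. It compares $\hat x_n$ with the points of an auxiliary segment, optimizes along the segment in three cases, and carries the resulting minima through the step length estimate. It also needs a sequence of approximate minimizers, a separate argument by contradiction for the limit points, and a recurrence lemma quoted from [7].

Here the optimality gap is bounded from above by the decrease in $f$. The Schwarz inequality for the possibly degenerate form defined by $M_n$ replaces the auxiliary optimization and its cases. A single estimate, (2.8), then gives both the extremality of limit points and the rate $O(n^{-1/3})$. The tools themselves are classical. The variational inequality (2.6) is customary for projection methods (see [4], [9]), and special cases of the first inequality in (2.3) occur in [2]. The step length estimate (2.5) and the summation in Lemma 2.2 are also standard. The simplification lies in how they are combined.

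Section 2 and Theorem 3.1 contain the complete proof of the main result. The remainder of Section 3 derives the hierarchy of rates, with theorems numbered as in [2]. Section 4 shows that the exponent $1/3$ is best possible. The special estimates of [2] for Newton's method and its local results for nonconvex functionals are not considered.

As in [2], the subproblems (1.1b) are assumed to have solutions. Neither symmetry of $M_n$ nor existence of a minimizer of $f$ is required for the main result.

## 2. General Convergence Results

From now on $\{x_n\}$ is generated by the (GS), and $L$ is a Lipschitz constant for $f'$ on $\Omega$. The mean value theorem gives

$$f(z)\le f(y)+\langle f'(y),z-y\rangle+L\|z-y\|^2,\qquad\forall y,z\in\Omega. \tag{2.1}$$

The letter $C$ denotes positive constants which do not depend on $n$ and may change from line to line. The index $n$ is dropped when a single step is discussed. Put

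$$d=\hat x-x,\qquad \Delta=\langle f'(x),x-\hat x\rangle,\qquad s=f(x_n)-f(x_{n+1}),$$

$$(u,v)=\tfrac12\big(\langle Mu,v\rangle+\langle Mv,u\rangle\big),\qquad |u|=(u,u)^{1/2}\le K^{1/2}\|u\|.$$

The form $(\cdot,\cdot)$ is symmetric and nonnegative, so the Schwarz inequality $(u,v)\le|u|\,|v|$ holds. Comparing $\hat x$ with $x$ in (1.1b) shows that $\Delta\ge0$.

Goldstein's rule depends on a fixed $\delta\in(0,\frac12)$. It takes $\omega=0$ if $\Delta=0$. It takes $\omega=1$ if $\Delta>0$ and $f(x)-f(\hat x)\ge\delta\Delta$. Otherwise it takes any $\omega\in(0,1)$ for which

$$\delta\omega\Delta\le f(x)-f(x+\omega d)\le(1-\delta)\omega\Delta. \tag{2.2}$$

Such an $\omega$ exists by the intermediate value theorem. In all cases $s\ge\delta\omega\Delta\ge0$.

**Lemma 2.1.** At every step of the (GS),

$$|d|^2\le\Delta,\qquad \langle f'(x),x-z\rangle\le\Delta+\Delta^{1/2}|z-x|,\quad\forall z\in\Omega, \tag{2.3}$$

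$$\delta^2\Delta^2\le s\,(\Delta+L\|d\|^2). \tag{2.4}$$

Moreover, if $0<\omega<1$, then

$$\delta\Delta\le L\omega\|d\|^2. \tag{2.5}$$

*Proof.* The functional in (1.1b) has a nonnegative derivative at $\hat x$ in the direction $z-\hat x$, that is,

$$\langle f'(x),z-\hat x\rangle+(d,z-\hat x)\ge0. \tag{2.6}$$

Since $z-\hat x=(z-x)-d$, this reads

$$\langle f'(x),x-z\rangle\le\Delta-|d|^2+(d,z-x).$$

The choice $z=x$ gives $|d|^2\le\Delta$, and the Schwarz inequality then completes (2.3).

If $\Delta=0$ or $\omega=1$, (2.4) is immediate from $\delta\omega\Delta\le s$. Otherwise (2.1) and (2.2) give $\omega\Delta-L\omega^2\|d\|^2\le s\le(1-\delta)\omega\Delta$, which is (2.5). Multiplying (2.5) by $\delta\Delta$ yields $\delta^2\Delta^2\le Ls\|d\|^2$.

QED

**Lemma 2.2.** Let $r_n\ge0$ and $r_n^{\,p}\le C(r_n-r_{n+1})$ for all $n$. If $p>1$, then $r_n=O(n^{-1/(p-1)})$. If $p=1$, then $r_n=O(\lambda^n)$ for some $\lambda\in(0,1)$.

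*Proof.* The sequence is nonincreasing. If $p>1$ and $r_n>0$, then

$$\frac nC\le\sum_{k<n}\frac{r_k-r_{k+1}}{r_k^{\,p}}\le\int_{r_n}^\infty\frac{dt}{t^p}=\frac{r_n^{1-p}}{p-1}.$$

If $p=1$, take $C>1$ and $\lambda=1-1/C$.

QED

**Theorem 2.1.** Let $\Omega$ be bounded and let $f'$ be Lipschitz continuous on $\Omega$. Then $f$ is bounded below on $\Omega$, $\{f(x_n)\}$ is nonincreasing and convergent, and all limit points of $\{x_n\}$ are extremals. If $f$ is convex, then $r_n=O(n^{-1/3})$ and all limit points are minimizers.

*Proof.* Since $\Omega$ is bounded and $f'$ is Lipschitz continuous, $f'$ and $f$ are bounded on $\Omega$. Hence $\Delta$ and $\|d\|$ are bounded, $f(x_n)$ decreases to a finite limit, and $s_n\to0$. By (2.4),

$$\Delta\le Cs^{1/2}, \tag{2.7}$$

and then by (2.3),

$$\sup_{z\in\Omega}\,\langle f'(x_n),x_n-z\rangle\le C\Delta_n^{1/2}\le Cs_n^{1/4}. \tag{2.8}$$

If a subsequence converges to $\xi$, passing to the limit gives $\langle f'(\xi),\xi-z\rangle\le0$ for each $z\in\Omega$.

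If $f$ is convex, extremals are minimizers and the left side of (2.8) is at least $r_n$. Thus $r_n^4\le C(r_n-r_{n+1})$, and Lemma 2.2 applies.

QED

**Remark 2.1.** Two square roots are lost in (2.8), one to the line search and one to the subproblem. Conditions (1.3) and (1.4) each recover one of them.

## 3. Convergence Rates for Convex Functionals

**Theorem 3.1.** Let $\Omega$ be bounded, and let $f$ be convex with $f'$ Lipschitz continuous on $\Omega$. If (1.3) or (1.4) holds, then $r_n$ decreases to zero and $r_n=O(n^{-1})$.

*Proof.* It is enough to show that

$$f(x)-f(z)\le\tfrac32\Delta+Cs^{1/2}\|z-x\|,\qquad\forall z\in\Omega, \tag{3.1}$$

for then (2.7) gives $r_n^2\le C(r_n-r_{n+1})$, and Lemma 2.2 applies.

Under (1.3) one may assume that $\mu\le K$. Also $a\mu\|d\|^2\le|d|^2\le\Delta$. Multiplying (2.4) by $\mu$ therefore gives

$$\delta^2\mu\Delta^2\le(K+L/a)\,s\Delta.$$

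Hence $\mu\Delta\le Cs$, so $\Delta^{1/2}|z-x|\le Cs^{1/2}\|z-x\|$. Now (3.1) follows from (2.3) and convexity.

Under (1.4), Taylor's formula and (2.3) give

$$f(x)-f(z)\le\Delta+\Delta^{1/2}|z-x|-\tfrac12|z-x|^2\le\tfrac32\Delta.$$

QED

This completes the proof of the main result. The faster rates are obtained by using growth conditions to bound the distances in (2.3), (2.4) and (3.1). Note that $s\le r\le r_0$, so $r^{\beta'}\le Cr^{\beta}$ whenever $\beta'\ge\beta>0$. Let $\Omega_f$ denote the set of minimizers.

**Theorem 3.2.** Let $f$ be convex with $f'$ Lipschitz continuous on $\Omega$, which may be unbounded. Suppose that $\omega_n\ge\underline\omega>0$ whenever $\Delta_n>0$, that $\Omega_f$ is nonempty, and that

$$f(z)-\inf_\Omega f\ge\gamma\operatorname{dist}(z,\Omega_f)^\nu,\qquad\forall z\in\Omega,$$

with $\gamma>0$ and $\nu\ge2$. Then $r_n=O(\lambda^n)$ for some $\lambda\in(0,1)$ if $\nu=2$, and $r_n=O(n^{-\nu/(\nu-2)})$ if $\nu>2$.

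*Proof.* Here $\Delta\le Cs$. Taking the infimum over $z\in\Omega_f$ in (2.3), one has

$$r\le C(s+s^{1/2}r^{1/\nu})\le Cs^{1/2}r^{1/\nu}.$$

Thus $r^{2-2/\nu}\le Cs$, and Lemma 2.2 applies.

QED

**Theorem 3.3.** In addition to the hypotheses of Theorem 3.1, suppose that

$$\langle f'(\xi),z-\xi\rangle\ge\gamma\|z-\xi\|^\nu,\qquad\forall z\in\Omega, \tag{3.2}$$

for some $\xi\in\Omega$, $\gamma>0$ and $\nu\ge2$. Then $r_n=O(\lambda^n)$ for some $\lambda\in(0,1)$ if $\nu=2$, and $r_n=O(n^{-(\nu-1)/(\nu-2)})$ if $\nu>2$.

*Proof.* By convexity, $\xi$ is a minimizer and $\gamma\|x-\xi\|^\nu\le r$. Assume $r>0$. From (2.4) one has $\Delta\le C(s+s^{1/2}\|d\|)$, so (3.1) yields

$$r\le Cs^{1/2}\big(r^{1/2}+\|x-\xi\|+\|d\|\big). \tag{3.3}$$

Let $\beta=1/(2\nu-2)\le1/\nu$. The first two terms in parentheses are at most $Cr^\beta$, and so is the third if $\|d\|\le r^{1/2}$.

If $\|d\|>r^{1/2}$, put $t=r^{1/2}/\|d\|$ and $y=(1-t)x+t\hat x$. Then (3.2), convexity, (2.1) and $\Delta\ge0$ give

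$$t\gamma\|\hat x-\xi\|^\nu\le\langle f'(\xi),y-\xi\rangle\le f(y)-f(\xi)\le r+Lt^2\|d\|^2=(1+L)r.$$

Since also $\gamma\|x-\xi\|^\nu\le r/t$, the triangle inequality gives $\|d\|^\nu\le Cr/t=Cr^{1/2}\|d\|$. So again $\|d\|\le Cr^\beta$.

Consequently (3.3) implies $r^{2-1/(\nu-1)}\le Cs$, and Lemma 2.2 applies.

QED

**Remark 3.1.** For $\nu>2$ the exponent in [2] is $\nu(\nu-1)/\big((\nu+1)(\nu-2)\big)$. The same exponent was found for the conditional gradient method with short steps by Kerdreux, d'Aspremont and Pokutta [13]; see also Peña [14]. The exponent in Theorem 3.3 is larger by the factor $(\nu+1)/\nu$. The choice of $t$ imitates the usual proof that $\|f'\|^2\le2L(f-\inf f)$ in unconstrained problems.

The last theorem of the hierarchy places no extra condition on $M_n$. Its proof follows the outline in [2].

**Theorem 3.4.** Let $\Omega$ be bounded, and let $f$ be convex with $f'$ Lipschitz continuous on $\Omega$. Suppose that

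$$f(z)-f(\xi)\ge\gamma\|z-\xi\|^\nu,\qquad\forall z\in\Omega,$$

for some $\xi\in\Omega$, $\gamma>0$ and $\nu\in[1,2)$. Then either $x_n=\xi$ for all large $n$, or $\|x_{n+1}-\xi\|/\|x_n-\xi\|\to0$. If $\nu=1$, the first alternative holds.

*Proof.* A sequence that reaches $\xi$ stays there, so assume that $e=\|x-\xi\|$ is never zero. By Theorem 2.1, $e\to0$.

Fix $t\in(0,1]$ with $L(t\operatorname{diam}\Omega)^{2-\nu}\le\gamma/2$. For $v\in\Omega-\xi$, the hypothesis and (2.1) give

$$\gamma\|tv\|^\nu\le t\langle f'(\xi),v\rangle+L\|tv\|^2.$$

Hence $\langle f'(\xi),v\rangle\ge\gamma_1\|v\|^\nu$ with $\gamma_1=\gamma t^{\nu-1}/2$.

Let $w=\hat x-\xi$. From (2.6) with $z=\xi$ one has $\langle f'(x),w\rangle\le(x-\xi,w)-|w|^2\le Ke\|w\|$, and therefore

$$\gamma_1\|w\|^\nu\le\langle f'(\xi),w\rangle\le(K+L)\,e\,\|w\|.$$

Thus $\|w\|=o(e)$, and $w=0$ for large $n$ if $\nu=1$. In particular $\|d\|\le2e$ for large $n$.

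On the other hand, (2.3) gives

$$\gamma e^\nu\le r\le\Delta+(K\Delta)^{1/2}e\le2\Delta+Ke^2,$$

so $\Delta/e^2\to\infty$. For large $n$, then, $\Delta>0$ and (2.5) fails. This forces $\omega=1$ and $x_{n+1}-\xi=w$, which proves both assertions.

QED

## 4. Sharpness of the Worst Case Estimate

The following example shows that no exponent larger than $1/3$ is valid in Theorem 2.1, even for polynomials in two variables and a constant operator.

**Proposition 4.1.** Let $\delta\in(0,\frac12)$, let $m\ge2$ be an even integer, and let

$$\Omega=[-1,1]\times[0,1],\qquad f(u,v)=\frac{u^2}2+\frac{v^m}m,\qquad M_n=\operatorname{diag}(0,1).$$

Then some sequence generated by the (GS) satisfies $r_n\ge c\,n^{-m/(3m-4)}$ for all $n\ge1$, with $c>0$.

*Proof.* Start at $(0,v_0)$, where $v_0>0$ is so small that $3v_0^{2m-2}<\frac12$ and $(m-1)v_0^{3m-4}\le1-2\delta$.

Suppose that $x=(u,v)$ satisfies $|u|\le v_0^{2m-2}$ and $0<v\le v_0$; in this proof $|u|$ is the absolute value. Write $u=\sigma|u|$ with $\sigma=\pm1$, and let $\ell=1+|u|$. Then $\hat x=(-\sigma,\,v-v^{m-1})$ solves (1.1b), and

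$$\Delta=|u|\ell+v^{2m-2}\in(0,\tfrac12).$$

For $t\in(0,1]$, Taylor's formula gives

$$f(x)-f(x+td)=t\Delta-\tfrac12t^2(\ell^2+\eta_t),\qquad 0\le\eta_t\le(m-1)v^{3m-4}\le1-2\delta.$$

Hence the unit step is rejected, and $\omega=\Delta/\ell^2<\frac12$ satisfies (2.2). With this step,

$$|u_{n+1}|=v_n^{2m-2}/\ell_n,\qquad v_{n+1}=v_n-\omega_nv_n^{m-1}\in[\tfrac12v_n,\,v_n],$$

so the construction continues.

For $n\ge1$ one has $\omega_n\le\Delta_n\le3v_{n-1}^{2m-2}$ and $v_{n-1}\le4v_{n+1}$. Thus $v_n-v_{n+1}\le Cv_{n+1}^{3m-3}$, and the mean value theorem gives

$$v_{n+1}^{4-3m}-v_n^{4-3m}\le C.$$

It follows that $v_n^{4-3m}\le Cn$. Since $r_n\ge v_n^m/m$, the estimate is proved.

QED
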